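\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}

\title{Sharp Quadratic Smoothness Thresholds for Noise Injection\\ with an Independently Trained Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Noise Injection \citep{shen2025} produces synthetic data by perturbing each record in the latent space of a Normalizing Flow. Its guarantee of privacy together with efficiency requires about $d^2/4$ derivatives in dimension $d$. We ask how far a better flow, or a different kind of noise, could reduce this requirement.

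We consider every rule that learns one Markov kernel from $n$ training records and applies it independently to $n$ further records. The density is supported on the unit cube, bounded away from zero, and H\"older of known order $s>2$. Such a rule can have vanishing membership advantage and bias $O_p(n^{-1/2})$, simultaneously over all $t$-H\"older test functions with $0\le t\le2$, if and only if $s>d(d-2t)/8$. Latent Noise Injection with a suitable autoregressive flow attains this threshold, and also the minimax trade-off between bias and advantage. A rule can have vanishing advantage and a release that is indistinguishable from a real sample in total variation if and only if $s>d(d+4)/16$. Strictly below either threshold, fidelity forces almost every record to be recoverable by nearest-neighbor matching under some density in the class. The barrier concerns simultaneous validity: for any one Lipschitz average fixed before training, $s>d/2$ suffices.
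\end{abstract}

\section{Introduction}

A data holder who wants to support exploratory analysis can release a perturbed copy of each record. If the perturbation leaves the population distribution unchanged, the copy is again a random sample, and analysts can use it without correction. The difficulty is that the population is unknown, so the perturbation has to be learned. Small perturbations are forgiving of errors in the learned model, but they leave records identifiable.

\citet{shen2025} propose a way to balance these demands. They train a Normalizing Flow $\hat f$ and release
\begin{equation}\label{eq:lni}
\tilde X_i=\hat f\bigl\{\sqrt w\,\hat f^{-1}(X_i)+\sqrt{1-w}\,Z_i\bigr\},\qquad Z_i\sim N(0,\mathbf I_d).
\end{equation}
Their efficiency theory assumes that $\hat f$ is trained on an independent sample of size $O(n)$. They argue that $1-w\asymp n^{-2/d}$ hides a record among its neighbors, and that efficiency is retained at this noise level if the flow has error $O_p(n^{-1/2+\delta_0})$ with $\delta_0<\min(1/4,1/d)$. They also sketch the rate $n^{-s/(2s+d+1)}$ under smoothness $s$. For $d\ge4$, these conditions combine to
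\begin{equation}\label{eq:source}
s>(d+1)(d-2)/4 .
\end{equation}
Conditions for root-$n$ inference are usually linear in $d$, so one might attribute \eqref{eq:source} to the analysis, the flow or the Gaussian noise. We show that, for a release intended to serve many analyses at once, quadratic growth is forced by the design itself: learning a kernel on one sample and applying it record by record to another.

Distribution-preserving perturbation goes back at least to invariant post-randomization of categorical data \citep{gouweleeuw1998,nayak2014}. Apart from \citet{shen2025}, the closest work is that of \citet{bi2023} and \citet{shen2022}, who perturb records after a probability integral transform. In particular, \citet{bi2023} estimate the transform on a hold-out sample and prove consistency. For parametric models, \citet{awan2025} construct synthetic data that preserve efficient estimators. Closeness of a whole dataset to a real sample in total variation is the criterion of sample amplification \citep{axelrod2020} and of private multi-sampling \citep{cheu2024}, where the Gaussian case has been settled up to logarithms \citep{moayedi2026}. Minimax rates for differentially private synthetic data are known for Lipschitz and smooth queries \citep{boedihardjo2024,ding2026}, and \citet{min2026} relate membership power to the number of draws from a fitted generator. The impossibility results in this literature rely on differential privacy. Ours use only an average-case membership requirement, and the obstruction comes from the form of the mechanism. We know of no earlier lower bound for learned invariant perturbations of smooth densities.

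Our contributions concern densities on the unit cube that are bounded away from zero and H\"older of known order $s>2$, and rules that apply one independently trained Markov kernel to every record. Unless stated otherwise, both samples have size $n$.
\begin{enumerate}
\item We find the exact smoothness at which fidelity and membership privacy become compatible (Theorem~\ref{thm:threshold}). It is $d(d-2t)/8$ for simultaneous root-$n$ accuracy of $t$-H\"older averages, $0\le t\le2$. It is $d(d+4)/16$ for indistinguishability from real data, even when the generator is kept secret.
\item We bound the distance by which any faithful rule can move a record (Theorem~\ref{thm:move}). Strictly below the thresholds, the distance-based attack used by \citet{shen2025} has worst-case AUC tending to one.
\item We determine the minimax bias at a given membership advantage, for general training sizes in the range stated in Theorem~\ref{thm:minimax}. Mechanism \eqref{eq:lni} attains it up to a constant.
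\item We show that $s>d/2$ suffices for a Lipschitz average that is fixed before training (Proposition~\ref{prop:accept}). Hence the order of the quantifiers matters.
\end{enumerate}

The proofs draw on several classical ideas. That positive operators saturate at second order is familiar from the theory of \citet{korovkin1960}. Our prior is a hypercube of bumps, as in Assouad's method \citep{tsybakov2009}, and correlating an output with the hidden signs is the device behind fingerprinting arguments \citep{dwork2015}. The quadratic test and the second-moment calculation follow \citet{ingster2003}. The step specific to our problem is a trace inequality that converts the displacement of an arbitrary data-dependent kernel into bias (Lemma~\ref{lem:trace}).

Section~\ref{sec:method} gives the model, two mechanisms and the results. Section~\ref{sec:numbers} compares the thresholds numerically, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

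\section{Method}\label{sec:method}

We first define the class of mechanisms (Section~\ref{sec:rules}) and the criteria for judging them (Section~\ref{sec:criteria}). The constructions and lower bounds follow in Section~\ref{sec:ours}.

\subsection{Perturbation Rules}\label{sec:rules}

Let $\Omega=(0,1)^d$. For $t>0$, let $\|l\|_{C^t}$ be the largest of the sup norms of the partial derivatives of $l$ of order at most $\lceil t\rceil-1$, and of the $(t-\lceil t\rceil+1)$-H\"older constants of those of order $\lceil t\rceil-1$. For Borel $l$, put $\|l\|_{C^0}=\sup|l|$. Throughout, $d\ge1$, $s>2$ and $M\ge2$ are fixed and known, and
\[
\cP=\bigl\{p \text{ a density on }\Omega:\ \|p\|_{C^s}\le M,\ p\ge1/M\bigr\}.
\]
We write $P$ for the law with density $p$, and $Pl=\int l\,dP$. Constants $c,C,m_0$ depend only on $d,s,M,t$, and $|\cdot|$ is the Euclidean norm.

The training sample $\mathbf Y=(Y_1,\dots,Y_m)$, the records $X_1,\dots,X_n$ and a non-member $X_0$ are independent draws from $p\in\cP$.

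\begin{definition}
A \emph{perturbation rule} is a Markov kernel $K$ from $\Omega$ to $\R^d$ that depends measurably on $\mathbf Y$ and on independent auxiliary randomness $U$. It draws $\tilde X_i\sim K(X_i,\cdot)$ independently for $i\le n$. The release $\tilde{\mathbf X}$ lists these points in uniformly random order.
\end{definition}

The kernel need not be smooth, local or reversible. Examples include \eqref{eq:lni} with any flow and any $w$, direct noise injection, sampling from any fitted generator, noise levels that adapt to the record, and noising followed by denoising with a diffusion model. Given $\F=\sigma(\mathbf Y,U)$, the release is an i.i.d.\ sample from
\[
Q=PK=\int K(x,\cdot)\,p(x)\,dx .
\]

\subsection{Fidelity and Privacy}\label{sec:criteria}

\begin{definition}
The \emph{simultaneous bias} of order $t$, the \emph{distinguishability} of the release, and the \emph{membership advantage} are
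\begin{gather*}
D_t=\sup_{\|l\|_{C^t(\R^d)}\le1}|Ql-Pl|,\qquad
V(p)=\TV\bigl(E\,Q^{\otimes n},\,P^{\otimes n}\bigr),\\
\Adv(p)=\TV\bigl\{\mathrm{Law}(X_1,\tilde{\mathbf X},\mathbf Y,U),\ \mathrm{Law}(X_0,\tilde{\mathbf X},\mathbf Y,U)\bigr\}.
\end{gather*}
A sequence of rules with $m=n$ is
\begin{itemize}
\item \emph{$t$-aligned} if $\lim_{T\to\infty}\limsup_n\sup_{p\in\cP}\PP(\sqrt n\,D_t>T)=0$;
\item \emph{indistinguishable} if $\sup_{p\in\cP}V(p)\to0$;
\item \emph{membership private} if $\sup_{p\in\cP}\Adv(p)\to0$.
\end{itemize}
\end{definition}

The quantity $D_t$ contains no sampling error from the $n$ records. It is what one controls by bounding the bias in terms of the error of the flow and derivative bounds on $l$, as \citet{shen2025} do. Indistinguishability says that every analysis of the release, however exploratory, has asymptotically the same distribution as on real data. The advantage is the largest difference between the true and false positive rates of a membership attack \citep{yeom2018}, here for an attacker who knows $p$ and the generator.

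\subsection{Our Contribution}\label{sec:ours}

\subsubsection{Synthetic Data Generation}

Both mechanisms start from a density estimate. For an integer $J\ge1$, put $b=1/J$ and $k=J^d$. Divide $\Omega$ into cubes $S_1,\dots,S_k$ of side $b$ with centers $x_j$. For a function $g$ on $\R^d$, write $g_j(x)=g\{(x-x_j)/b\}$ when referring to this grid. Fix a smooth $\zeta:\R^d\to[0,1]$ that equals one on $S=[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. Then $\bar\zeta_j=\zeta_j/\sum_i\zeta_i$ is a partition of unity on $\Omega$.

Let $u_\nu$, with $\nu=(j,i)$, run through an $L^2(S_j)$-orthonormal basis of the polynomials of degree less than $s$, obtained by rescaling a fixed basis. With independent standard Laplace variables $\varepsilon_\nu$, define
\begin{equation}\label{eq:phat}
\hat p=\sum_\nu\hat c_\nu\,\bar\zeta_j u_\nu,\qquad
\hat c_\nu=\frac1m\sum_{i'=1}^m u_\nu(Y_{i'})1\{Y_{i'}\in S_j\}+\frac{\varepsilon_\nu}{\sqrt m}.
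\end{equation}
The Laplace noise protects the training sample at no cost in the rates. Below, $\Phi$ is the standard normal distribution function applied coordinatewise, and $h=\sqrt{1-w}$ is the noise level.

\begin{algorithm}[H]
\caption{Latent Noise Injection with a triangular flow}\label{alg:flow}
\begin{algorithmic}
\State Compute $\hat p$. If $\hat p\ge1/(2M)$ and its derivatives of order $0,1,2$ are bounded by $2M$, set $\check p=\hat p/\int_\Omega\hat p$. Otherwise set $\check p=1$.
\State Let $F_i(x)$ be the conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$ under $\check p$, and $F=(F_1,\dots,F_d)$.
\State Apply \eqref{eq:lni} with the autoregressive flow $\hat f=F^{-1}\circ\Phi$, and shuffle.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Noise injection with an acceptance step}\label{alg:accept}
\begin{algorithmic}
\State Compute $\hat p_1,\dots,\hat p_r$ independently from $r$ disjoint training blocks of size $\lfloor m/r\rfloor$.
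\State Let $\alpha_i$ be $\hat p_i/(2M)$ clipped to $[1/(4M^2),1]$.
\For{$i=1,\dots,r$, and independently for each record with current value $x$}
\State Propose $y=\Phi\{\sqrt w\,\Phi^{-1}(x)+hZ\}$ with a fresh $Z\sim N(0,\mathbf I_d)$. Move to $y$ with probability $\alpha_i(y)$.
\EndFor
\State Shuffle and release.
\end{algorithmic}
\end{algorithm}

The map $F$ is the transform of \citet{rosenblatt1952}; see \citet{wang2022} for its use in minimax density estimation. The acceptance step is of the type introduced by \citet{hastings1970}.

\subsubsection{Theoretical Properties of the Two Mechanisms}

Two noise levels govern the results:
\begin{equation}\label{eq:levels}
h_t=n^{-\frac{d+4-2t}{4(2s+d)}},\qquad h_*=n^{-\frac{d+8}{4(4s+d)}} .
\end{equation}

\begin{proposition}\label{prop:flow}
Let $m\ge m_0$, $J=\lceil m^{1/(2s+d)}\rceil$, $0<h^2\le1/2$ and $0\le t\le2$. For every $p\in\cP$, Algorithm~\ref{alg:flow} satisfies
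\[
ED_t\le Ch^2m^{-\frac{s+t-2}{2s+d}},\qquad
E\chi^2(Q\|P)\le Ch^4m^{-\frac{2(s-2)}{2s+d}},\qquad
\Adv(p)\le C(nh^d)^{-1/2},
\]
and $E|\tilde X_1-X_1|^2\le Ch^2$. The flow is $Cm^{-s/(2s+d)}$-differentially private as a function of $\mathbf Y$.
\end{proposition}

For $m=n$, the first bound reads $ED_t\le Cn^{-1/2}(h/h_t)^2$. To relate bias to efficiency, let $\|l\|_{C^1}\le1$, where $l$ may depend on $\F$. Separating the conditional mean and variance gives
\begin{equation}\label{eq:eff}
E\Bigl|\frac1n\sum_{i=1}^n\{l(\tilde X_i)-l(X_i)\}\Bigr|
\le E|Ql-Pl|+\bigl(n^{-1}E|\tilde X_1-X_1|^2\bigr)^{1/2}.
\end{equation}
Thus synthetic and real averages agree to $o_p(n^{-1/2})$ when $h=o(h_1)$.

\begin{proposition}\label{prop:accept}
Let $m=n$ and $nh^d\to\infty$. In each case below there is a sequence $r=r_n\to\infty$ for which Algorithm~\ref{alg:accept} is membership private, its kernel is $o(1)$-differentially private in $\mathbf Y$, and the stated conclusion holds.
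\begin{enumerate}
\item[(a)] If $s>d/4$, $J=\lceil n^{2/(4s+d)}\rceil$ and $h=o(h_*)$, the rule is indistinguishable.
\item[(b)] If $s>d/2$, $J=\lceil n^{1/(2s)}\rceil$ and $h=o(n^{-1/(2s)})$, the left side of \eqref{eq:eff} is $o(n^{-1/2})$, uniformly over $p\in\cP$ and nonrandom $l$ with $\|l\|_{C^1}\le1$.
\end{enumerate}
\end{proposition}

In (b), a suitable $h$ exists for every $s>d/2$. The rule does not need to know $l$.

\subsubsection{Limits on Privacy Protection}

The next theorem shows that no rule can exceed the noise levels \eqref{eq:levels}.

\begin{theorem}\label{thm:move}
Consider any sequence of perturbation rules with $m=n$, and let $T_n\to\infty$.
\begin{enumerate}
\item[(a)] If $0\le t<d/2$ and the rules are $t$-aligned, there are $p_n\in\cP$ under which
\[\PP(|\tilde X_1-X_1|>T_nh_t)\to0 .\]
\item[(b)] There are $p_n\in\cP$ under which
\[\PP(|\tilde X_1-X_1|>T_nh_*)\le\sup_{p\in\cP}V(p)+o(1).\]
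\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:move}. Informally, a Markov kernel that moves points by $h$ must damp features of width $b\ge h$ by a relative amount $(h/b)^2$ on average. Positivity rules out the cancellation available to higher-order smoothing kernels. The rule can undo the damping only for features that it has learned. Features of width $b=n^{-1/(2s+d)}$ and height $b^s$ cannot be learned, and they leave a bias $h^2b^{s+t-2}$. This gives $h_t$. If the generator is secret, the rule can try to correct finer features on average, but it then imprints training noise on the release. A linear test detects the damping and a quadratic test detects the noise. They balance at $b=n^{-2/(4s+d)}$, which gives $h_*$.

Comparing these levels with the spacing $n^{-1/d}$ between records yields our main result.

\begin{theorem}\label{thm:threshold}
Let $m=n$ and $s>2$.
\begin{enumerate}
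\item[(a)] For $0\le t\le2$, a sequence of rules that is both membership private and $t$-aligned exists if and only if
\[s>d(d-2t)/8 .\]
In that case Algorithm~\ref{alg:flow} is such a sequence for suitable $w$, and has $\sup_pED_t=o(n^{-1/2})$. The condition is also necessary for every $t>2$.
\item[(b)] A sequence of rules that is both membership private and indistinguishable exists if and only if
\[s>d(d+4)/16 .\]
In that case Algorithm~\ref{alg:accept} is such a sequence for suitable $w$ and $r$.
\item[(c)] Suppose that the rules are $t$-aligned with $s<d(d-2t)/8$, or indistinguishable with $s<d(d+4)/16$. Then there are $p_n\in\cP$ under which, with probability tending to one, the released point nearest to $X_1$ is $\tilde X_1$ and
\[
\min_i|X_1-\tilde X_i|<\min_i|X_0-\tilde X_i| .
\]
\end{enumerate}
\end{theorem}

Part (c) says that the distance to the closest synthetic record has AUC tending to one. This attack uses only the release. Knowledge of $p$ and $K$ is used in the lower bounds only when $s$ equals the threshold.

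\begin{remark}
If the generator is published, the natural requirement is $\sup_pE\,\TV(Q^{\otimes n},P^{\otimes n})\to0$. Its threshold is $d^2/8$. Indeed, Chebyshev's inequality gives $\TV(Q^{\otimes n},P^{\otimes n})\ge1-C/(nD_0^2)$, so the requirement implies $0$-alignment. Conversely, $\TV(Q^{\otimes n},P^{\otimes n})\le\{n\chi^2(Q\|P)\}^{1/2}$, and Proposition~\ref{prop:flow} applies with $n^{-1/d}\ll h\ll h_0$.
\end{remark}

The optimality of Latent Noise Injection extends to the rate, on both sides of the threshold.

\begin{theorem}\label{thm:minimax}
Let $0\le t\le2$, $m\ge m_0$, $0<\eta\le1/2$ and $n\eta^2\ge m^{d/(2s+d)}$. Then
\[
\inf_{K:\ \sup_p\Adv(p)\le\eta}\ \ \sup_{p\in\cP}ED_t\ \asymp\ (n\eta^2)^{-2/d}\,m^{-\frac{s+t-2}{2s+d}},
\]
where the infimum is over all perturbation rules. Algorithm~\ref{alg:flow} attains this order with $1-w\asymp(n\eta^2)^{-2/d}$.
\end{theorem}

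At the endpoint $n\eta^2=m^{d/(2s+d)}$, the rate is $m^{-(s+t)/(2s+d)}$. For $t<d/2$ this is the minimax rate for estimating $P$ in the metric $D_t$ \citep{liang2021}, and hence for sampling from a fitted generator. The theorem therefore measures how much is gained by tying each synthetic record to a real one.

\subsubsection{Meta Analysis based on Synthetic Data}

Suppose that $L$ studies share a density, and that each has $n$ training records and $n$ released records. Let $N=Ln\to\infty$ and $t<d/2$. A fixed effects analysis at full precision asks that the pooled law $L^{-1}\sum_jQ_j$ have simultaneous bias $O_p(N^{-1/2})$, uniformly over $\cP$.

The average of the $L$ kernels is then a $t$-aligned rule with sample size $N$. By Theorem~\ref{thm:move}(a), under some densities a random record of a random study moves by at most $T_NN^{-(d+4-2t)/\{4(2s+d)\}}$ with probability tending to one. As in Theorem~\ref{thm:threshold}(c), it can be matched within its study once
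\[
L\gg n^{\{8s-d(d-2t)\}/\{d(d+4-2t)\}} .
\]
Pooling at full precision therefore makes the requirement stricter. This does not conflict with the random effects result of \citet{shen2025}, whose target precision is only $L^{-1/2}$.

\section{Numerical Comparison}\label{sec:numbers}

Table~\ref{tab:thresholds} evaluates the conditions. For simultaneous accuracy of Lipschitz averages, the right side of \eqref{eq:source} exceeds the exact threshold by the factor $2(d+1)/d$. Keeping the generator secret roughly halves the threshold for indistinguishability when $d$ is large, but leaves it quadratic.

\begin{table}[H]
\centering
\caption{Values that $s$ must exceed for fidelity together with membership privacy, with $m=n$.}\label{tab:thresholds}
\begin{tabular}{lllrrrr}
\toprule
Criterion & Threshold & Status & $d=6$ & $10$ & $20$ & $50$\\
\midrule
Condition \eqref{eq:source} & $(d+1)(d-2)/4$ & earlier work & 7 & 22 & 94.5 & 612\\
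All bounded averages & $d^2/8$ & exact & 4.5 & 12.5 & 50 & 312.5\\
All Lipschitz averages & $d(d-2)/8$ & exact & 3 & 10 & 45 & 300\\
Indistinguishable release & $d(d+4)/16$ & exact & 3.75 & 8.75 & 30 & 168.75\\
One fixed Lipschitz average & $d/2$ & sufficient & 3 & 5 & 10 & 25\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

Among independently trained perturbation rules, Latent Noise Injection with a well-chosen flow is minimax optimal for the simultaneous bias. Diffusion models and noise levels that adapt to the record, both suggested by \citet{shen2025}, cannot improve this worst-case rate over $\cP$.

The scope of the results should be kept in mind. The lower bounds are asymptotic for fixed $d$ and concern the worst density in $\cP$, so parametric or low-dimensional structure may avoid them. They assume one kernel, trained independently and applied independently to every record. They do not cover training on the released records or moving records jointly. In the upper bounds, the flow is an explicit triangular map and not a neural network fitted by gradient descent. The released records receive average-case membership privacy, not differential privacy.

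We have not determined whether Algorithm~\ref{alg:flow} itself attains $d(d+4)/16$, or whether $d(d-2t)/8$ is sufficient for $t>2$. We make no optimality claim for Proposition~\ref{prop:accept}(b).

\appendix
\section{Appendix}

\subsection{Basic Lemmas}

Write $\|g\|_{i,2}$ and $\|g\|_{i,\infty}$ for the largest $L^2(\Omega)$ norm and sup norm of the partial derivatives of $g$ of order at most $i$. Let $\Gamma$ be the Markov operator on $\Omega$ of the move $u\mapsto u'=\Phi\{\sqrt w\,\Phi^{-1}(u)+hZ\}$. If $u$ is uniform, the pair $(u,u')$ is exchangeable. Hence $\Gamma$ has a symmetric transition density $\kappa$, and it acts in the same way on functions and on densities.

\begin{lemma}[Latent noise]\label{lem:ou}
Let $h^2\le1/2$, and let $g$ have bounded continuous derivatives up to order two. Then
\[
\|(\Gamma-\Id)g\|_2\le Ch^2\|g\|_{2,2},\qquad
\|(\Gamma-\Id)g\|_\infty\le Ch^2\|g\|_{2,\infty},\qquad
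\int_\Omega\|\kappa(u,\cdot)\|_2\,du\le Ch^{-d/2}.
\]
For uniform $u$, $E|u'-u|^2\le Ch^2$.
\end{lemma}

\begin{proof}
In the coordinate $z=\Phi^{-1}(u)$, $\Gamma$ is the Ornstein--Uhlenbeck semigroup at time $-\frac12\log w\le h^2$. With $\varphi$ the normal density, its generator satisfies
\[
(\Delta-z\cdot\nabla)(g\circ\Phi)=\sum_i\bigl\{\varphi(z_i)^2(\partial_i^2g)\circ\Phi-2z_i\varphi(z_i)(\partial_ig)\circ\Phi\bigr\}.
\]
The coefficients are bounded, and the semigroup contracts both norms. Dynkin's formula gives the first two bounds. A Gaussian integral gives
\[
\|\kappa(u,\cdot)\|_2^2=(1-w^2)^{-d/2}e^{w|z|^2/(1+w)}\le h^{-d}e^{|z|^2/2},
\]
and $e^{|z|^2/4}$ is integrable under $N(0,\mathbf I_d)$. Finally, $\Phi$ is $1$-Lipschitz and the latent move has mean square $2d(1-\sqrt w)\le2dh^2$.
\end{proof}

\begin{lemma}[Density estimate]\label{lem:est}
Let $k\le m$ and $W_\nu=\sqrt m(\hat c_\nu-E\hat c_\nu)$. Put $g_\nu=\bar\zeta_ju_\nu$ and $e_0=E\hat p-p$, so that $\hat p-p=e_0+m^{-1/2}\sum_\nu W_\nu g_\nu$. For $i=0,1,2$ and every vector $y$,
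\[
\|e_0\|_{i,\infty}\le Cb^{s-i},\qquad
\Bigl\|\sum y_\nu g_\nu\Bigr\|_{i,2}\le Cb^{-i}|y|,\qquad
\Bigl\|\sum y_\nu g_\nu\Bigr\|_{i,\infty}\le Cb^{-i}\sqrt k\max_\nu|y_\nu| .
\]
Moreover, $E(y\cdot W)^2\le C|y|^2$, and $Ee^{y\cdot W}\le e^{C|y|^2}$ if $|y|\le1/2$. We have $\PP(\max_\nu|W_\nu|>6\log m)\le Cm^{-2}$, and $\hat p$ is $C\sqrt{k/m}$-differentially private.
\end{lemma}

\begin{proof}
On the support of $\bar\zeta_j$, derivatives of order $i$ are $O(b^{-i})$ for $\bar\zeta_j$ and $O(b^{-i}\sqrt k)$ for $u_\nu$. These supports overlap at most $2^d$ times and have volume $O(1/k)$. This gives the two bounds on sums.

Let $\pi_j$ be the $L^2(S_j)$ projection of $p$ onto the polynomials of degree less than $s$, and let $\tau_j$ be the Taylor polynomial of $p$ at $x_j$. On the support of $\bar\zeta_j$, derivatives of $p-\tau_j$ of order $i$ are $O(b^{s-i})$. The same holds for $\pi_j-\tau_j$, because it is the projection of $p-\tau_j$ and so has coefficients $O(b^s/\sqrt k)$. Now use $e_0=\sum_j\bar\zeta_j(\pi_j-p)$.

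The variable $m^{-1/2}\sum_\nu y_\nu u_\nu(Y_1)1\{Y_1\in S_j\}$ has second moment at most $M|y|^2/m$ and is bounded by $C|y|\sqrt{k/m}$. For $|y|\le1/2$, its centered exponential moment is therefore at most $e^{C|y|^2/m}$. The Laplace terms contribute $\prod_\nu(1-y_\nu^2)^{-1}\le e^{2|y|^2}$. This proves the moment bounds. The tail bound follows from Markov's inequality and a union bound over the $O(k)$ coordinates. Finally, $(\hat c_\nu)$ is the Laplace mechanism \citep{dwork2006} with $\ell_1$ sensitivity $C\sqrt k/m$ and scale $m^{-1/2}$, and its privacy parameter is the ratio of the two.
\end{proof}

\begin{lemma}[Hiding a record]\label{lem:hide}
Suppose that $Q$ has a density $q\ge q_0>0$ on $\Omega$, and that each $K(x,\cdot)$ dominates a measure on $\Omega$ with density $k'(x,\cdot)$ and mass at least $1-\delta$. Then
\[
\Adv(p)\le\delta+(nq_0)^{-1/2}E\|k'(X_1,\cdot)\|_2 .
\]
\end{lemma}

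\begin{proof}
Condition on $\F$ and on the value $x$ of the candidate. For a non-member the release has law $Q^{\otimes n}$. For a member it has law $n^{-1}\sum_iQ^{\otimes(i-1)}\otimes K(x,\cdot)\otimes Q^{\otimes(n-i)}$. After removing mass at most $\delta$, the latter has density $n^{-1}\sum_ik'(x,y_i)/q(y_i)$ with respect to $Q^{\otimes n}$. This density has mean in $[1-\delta,1]$ and variance at most $\|k'(x,\cdot)\|_2^2/(nq_0)$. Apply Cauchy--Schwarz and average.
\end{proof}

\begin{lemma}[Finding a record]\label{lem:attack}
Let $C_1$ be $M$ times the volume of the unit ball. For any rule, $p\in\cP$ and $h>0$, put $\pi=\PP(|\tilde X_1-X_1|\le h)$.
\begin{enumerate}
\item[(i)] $\PP(\min_i|\tilde X_i-X_0|\le h)$ and $\PP(\min_{i\ne1}|\tilde X_i-X_1|\le h)$ are at most $C_1nh^d$. Hence $\Adv(p)\ge\pi-C_1nh^d$.
\item[(ii)] If $\pi\ge3/4$ and $C_1h^d\le1/4$, then $\Adv(p)\ge c(1+nh^d)^{-1/2}$.
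\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from independence, $p\le M$ and a union bound.

For (ii), let $\alpha(x)$ and $\beta(x)$ be the masses that $K(x,\cdot)$ and $Q$ give to the closed ball of radius $h$ about $x$. Then $E\alpha(X_1)=\pi$ and $E\beta(X_1)\le C_1h^d$. Given $\F$ and the candidate $x$, count the released points in this ball. The count is $B\sim\mathrm{Bin}(n-1,\beta)$ plus an independent Bernoulli variable, whose mean is $\alpha$ for a member and $\beta$ for a non-member. By unimodality of the binomial law and Chebyshev's inequality, the two counts are at total variation distance
\[
|\alpha-\beta|\max_i\PP(B=i)\ge c|\alpha-\beta|(1+n\beta)^{-1/2}.
\]
The event $A=\{\beta(X_1)\le4C_1h^d\}$ has probability at least $3/4$. Thus $E\{(\alpha-\beta)1_A\}\ge3/4-1/4-1/4$, and the claim follows.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:flow} and \ref{prop:accept}}

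\begin{proof}[Proof of Proposition \ref{prop:flow}]
Here $\sqrt{k/m}\asymp b^s$, so differential privacy follows from Lemma~\ref{lem:est} by post-processing. That lemma also gives $\|\hat p-p\|_{2,\infty}\le Cb^{s-2}\log m$ outside an event of probability $Cm^{-2}$. Since $s>2$, the fallback $\check p=1$ is used only on that event when $m\ge m_0$. Using $|\int\hat p-1|\le\|\hat p-p\|_2$, we obtain
\begin{equation}\label{eq:check}
E\|\check p-p\|_{i,2}^2\le Cb^{2(s-i)},\qquad i=0,2 .
\end{equation}

In all cases $\check p\ge c$ and $\|\check p\|_{2,\infty}\le C$, and the marginal densities of $\check p$ inherit these bounds. Hence $F$ is a $C^2$ bijection of $\Omega$. Its Jacobian is triangular, with diagonal entries bounded below and determinant $\check p$. Both $F$ and $F^{-1}$ have first and second derivatives bounded by $C$.

The density of $F(X_1)$ is $g=(p/\check p)\circ F^{-1}$. It satisfies $c\le g\le C$ and $\|g-1\|_{i,2}\le C\|\check p-p\|_{i,2}$. The density of $F(\tilde X_1)$ is $\Gamma g$. Since $\Gamma1=1$,
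\[
Ql-Pl=\bigl\langle l\circ F^{-1},(\Gamma-\Id)(g-1)\bigr\rangle,\qquad
\chi^2(Q\|P)\le C\|(\Gamma-\Id)(g-1)\|_2^2 .
\]
The bound on $\chi^2$ follows from Lemma~\ref{lem:ou} and \eqref{eq:check}.

Let $\|l\|_{C^t}\le1$, and let $l_b$ be the convolution of $l$ with an even mollifier of width $b$. As $t\le2$, we have $\|l-l_b\|_\infty\le Cb^t$ and $\|l_b\|_{2,\infty}\le Cb^{t-2}$. Use the symmetry of $\Gamma$ on the part $l_b$ to get
\[
D_t\le Ch^2\bigl(b^{t-2}\|g-1\|_2+b^t\|g-1\|_{2,2}\bigr).
\]
By \eqref{eq:check}, $ED_t\le Ch^2b^{s+t-2}$.

The kernel $K$ has density $\kappa\{F(x),F(y)\}\check p(y)$, and $q=\check p\cdot(\Gamma g)\circ F\ge c$. Lemma~\ref{lem:hide} with $\delta=0$ and Lemma~\ref{lem:ou} bound the advantage. The displacement bound follows from Lemma~\ref{lem:ou}, because $g\le C$ and $F^{-1}$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:accept}]
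We first fix $r$ and allow constants to depend on it. All estimates are uniform in $p$. In both cases $k\le n^{1-c}$ for large $n$, so Lemma~\ref{lem:est} applies to each block and gives $o(1)$-differential privacy.

\emph{Membership privacy.} Let $K_i$ be the kernel of round $i$, so that $K=K_1\cdots K_r$. It maps a density $g$ to
\[
gK_i=\alpha_i\Gamma g+g(1-\Gamma\alpha_i).
\]
With $c_1=1/(4M^2)$, we have $\inf gK_i\ge c_1\inf g$, and the $L^2$ and sup norms at most double. In particular $q\ge c_1^r/M$, and $E|\tilde X_1-X_1|^2\le Ch^2$ by Lemma~\ref{lem:ou}.

Let $k'(x,\cdot)$ be the part of $K(x,\cdot)$ in which some proposal is accepted. Its mass is at least $1-(1-c_1)^r$. Splitting according to the first acceptance gives $\|k'(x,\cdot)\|_2\le r2^r\|\kappa(x,\cdot)\|_2$. Lemmas~\ref{lem:hide} and \ref{lem:ou} yield
\begin{equation}\label{eq:advr}
\Adv(p)\le(1-c_1)^r+C(nh^d)^{-1/2}.
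\end{equation}

\emph{The error of one round.} Let $e=\hat p_i-p$, with coefficient vector $W$. For large $n$, on $\{\max_\nu|W_\nu|\le6\log n\}$ we have $\|e\|_\infty\le1/(2M)$, so there is no clipping. On that event,
\begin{equation}\label{eq:linear}
pK_i-p=\alpha_i\Gamma p-p\Gamma\alpha_i=\cL e,\qquad
\cL e:=\frac{e\,(\Gamma-\Id)p-p\,(\Gamma-\Id)e}{2M}.
\end{equation}
The map $\cL$ is linear and nonrandom, and $\|\cL e\|_2\le Ch^2\|e\|_{2,2}$ by Lemma~\ref{lem:ou}. With $\lambda=h^2/b^2$, Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:Lbounds}
\|\cL e_0\|_2\le C\lambda b^s,\qquad\Bigl\|\cL\sum y_\nu g_\nu\Bigr\|_2\le C\lambda|y| .
\end{equation}

\emph{Part (a).} Here $nb^{2s}\asymp\sqrt k$ and $\theta:=\lambda k^{1/4}\asymp(h/h_*)^2\to0$. The event
\[
A=\{\max_\nu|W_\nu|\le6\log n,\ |W|^2\le k/\theta\}
\]
has probability tending to one. Let $\bar Q=E\{(PK_i)^{\otimes n}\mid A\}$, and let primes denote an independent copy. By \eqref{eq:linear},
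\[
1+\chi^2(\bar Q\|P^{\otimes n})
=E\Bigl[\Bigl(1+\int\frac{\cL e\,\cL e'}p\Bigr)^n\Bigm|A\cap A'\Bigr]
\le\frac{E\bigl[1_{A'}\exp\bigl(n\int\cL e\,\cL e'/p\bigr)\bigr]}{\PP(A)^2}.
\]
The exponent equals $\beta_0+\beta\cdot W'+(\beta+BW')\cdot W$ with nonrandom $\beta_0,\beta,B$. By \eqref{eq:Lbounds},
\[
\beta_0\le C\theta^2,\qquad|\beta|\le C\theta\lambda,\qquad\|B\|_{\rm op}\le C\lambda^2 .
\]
On $A'$ we have $|BW'|\le C\lambda^2\sqrt{k/\theta}=C\theta^{3/2}$. Integrate first over $W$ and then over $W'$, using the exponential moment bound of Lemma~\ref{lem:est}. The expectation is at most $1+o(1)$. Therefore $\TV\{E(PK_i)^{\otimes n},P^{\otimes n}\}\to0$.

Since the blocks are independent, the release has law $P^{\otimes n}\bar K_1\cdots\bar K_r$, where $\bar K_i=E\,K_i^{\otimes n}$ is a Markov kernel on $\Omega^n$. Markov kernels contract total variation, so $V(p)$ is at most the sum of the $r$ one-round distances. Thus $\sup_pV(p)\to0$.

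\emph{Part (b).} Here $\lambda\to0$ and $b^s\le n^{-1/2}$. Telescoping gives $Ql-Pl=\sum_i\langle pK_i-p,l_i\rangle$, where $l_i=K_{i+1}\cdots K_rl$ is bounded by one and independent of block $i$. Condition on $l_i$ and use \eqref{eq:linear}, \eqref{eq:Lbounds} and $E(y\cdot W)^2\le C|y|^2$. This gives
\[
E|Ql-Pl|\le C\bigl(\lambda b^s+\lambda n^{-1/2}+n^{-2}\bigr)=o(n^{-1/2}),
\]
and \eqref{eq:eff} gives the conclusion.

These limits hold for every fixed $r$. They remain valid when $r_n\to\infty$ slowly enough, and then \eqref{eq:advr} also tends to zero.
\end{proof}

\subsection{A Trace Inequality for Learned Kernels}

We use the grid of Section~\ref{sec:ours}. Fix an even smooth function $\chi:\R^d\to[0,1]$ that is positive exactly on the interior of $S$. Let $\vartheta(\gamma)$ be the volume of $\{u\in S:\chi(u)<\gamma\}$, so that $\vartheta(\gamma)\to0$ as $\gamma\to0$. Consider the inverse stereographic projection
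\[
\omega(u)=\frac{(2\rho u,\ \rho^2-|u|^2)}{\rho^2+|u|^2}\in\R^{d+1},\qquad
1-\omega(u)\cdot\omega(u')=\frac{2\rho^2|u-u'|^2}{(\rho^2+|u|^2)(\rho^2+|u'|^2)} .
\]
Choose $\rho>0$ such that $\int\chi\omega=0$. This is possible because the first $d$ coordinates of the integral vanish by symmetry, and the last changes sign as $\rho$ goes from $0$ to $\infty$.

Put $\psi=\chi\omega$ and $\phi=\zeta\omega$. For all $u,u'\in\R^d$,
\begin{equation}\label{eq:positive}
\psi(u)\cdot\{\phi(u)-\phi(u')\}
=\chi(u)\bigl[1-\zeta(u')+\zeta(u')\{1-\omega(u)\cdot\omega(u')\}\bigr]
\ge c\,\chi(u)\min(1,|u-u'|^2).
\end{equation}
This pointwise inequality is what allows us to treat arbitrary kernels.

Let $\sigma_1,\dots,\sigma_k$ be independent and uniform on $\{\pm1\}^{d+1}$, and let the data have density
\[
p_\sigma=1+a\sum_j\sigma_j\cdot\psi_j,\qquad0<a\le c_0b^s .
\]
For a small constant $c_0\le1$, every $p_\sigma$ belongs to $\cP$ and takes values in $[1/2,2]$. It gives mass $1/k$ to each cube. Define
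\[
v_j=k(P_\sigma\phi_j-Q\phi_j),\qquad v=(v_1,\dots,v_k),\qquad I=ma^2/k .
\]
For any signs $\epsilon_j\in\{\pm1\}^{d+1}$, bounded overlap gives $\|\sum_j\epsilon_j\cdot\phi_j\|_{C^t}\le Cb^{-t}$. Therefore
\begin{equation}\label{eq:l1}
|v|\le\|v\|_1\le Ckb^{-t}D_t .
\end{equation}
From now on, probabilities include the draw of $\sigma$ unless $\sigma$ is fixed explicitly.

\begin{lemma}[Posterior]\label{lem:post}
Let $I\le1$. Given $\F$, the $\sigma_j$ are independent. Write $\PP(\sigma_j=\tau\mid\F)=2^{-d-1}R_j(\tau)$ and $\Delta_j=\max_\tau|R_j(\tau)-1|$. Then $E\Delta_j^2\le CI$.
\end{lemma}

\begin{proof}
The likelihood is $\prod_j\ell_j(\sigma_j)$, where $\ell_j(\tau)=\prod_{i\le m}\{1+a\tau\cdot\psi_j(Y_i)\}$. This gives independence, and $R_j=\ell_j/\bar\ell_j\le2^{d+1}$, where $\bar\ell_j$ is the average over $\tau$.

The cube masses do not depend on $\sigma$. Hence the training points in $S_j$ have the same law as under the density $\bar\ell_j$ on $\Omega^m$. Let $E_0$ denote expectation under the uniform law on $\Omega^m$. Using $R_j\le2^{d+1}$, the inequality $|\sqrt x-1|\le|x-1|$ and convexity,
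\[
E\{R_j(\tau)-1\}^2=E_0\frac{\{\ell_j(\tau)-\bar\ell_j\}^2}{\bar\ell_j}
\le CE_0\Bigl\{\sqrt{\ell_j(\tau)}-\sqrt{\bar\ell_j}\Bigr\}^2
\le C\max_{\tau'}E_0\{\ell_j(\tau')-1\}^2 .
\]
The last expectation is at most $\{1+(d+1)a^2/k\}^m-1\le CI$.
\end{proof}

Let $G=\{j:\Delta_j\le1/2\}$, so that $E|G^c|/k\le CI$. Define the reweighted signs and the $\F$-measurable trace
\[
\xi_j=1\{j\in G\}\frac{\sigma_j}{R_j(\sigma_j)},\qquad
\Lambda=\sum_{j\in G}\iint\psi_j(x)\cdot\{\phi_j(x)-\phi_j(y)\}\,K(x,dy)\,dx .
\]
The coordinates of $\xi$ are bounded by $2$, and $\Lambda\ge0$ by \eqref{eq:positive}.

\begin{lemma}[Trace inequality]\label{lem:trace}
Let $I\le1$. Every perturbation rule satisfies the following.
\begin{enumerate}
\item[(i)] For $0<h\le b$ and $\gamma>0$,
\[
\PP(|\tilde X_1-X_1|>h\mid\F,\sigma)\le\frac{2|G^c|}k+2\vartheta(\gamma)+\frac{Cb^2\Lambda}{\gamma h^2}.
\]
\item[(ii)] $E(\xi\cdot v\mid\F)=ak\Lambda$.
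\item[(iii)] For $T\ge1$, with probability at least $1-C/T^2$,
\[
ak\Lambda\le|\xi\cdot v|+T|v|+2T^2a\sqrt k
\qquad\text{and}\qquad|\xi-\sigma|\le T\sqrt{kI}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:positive}, the integrands in $\Lambda$ are nonnegative. The $j$th is at least $c\gamma h^2/b^2$ when $\chi_j(x)\ge\gamma$ and $|x-y|>h$. The set of $x\in\Omega$ for which no $j\in G$ has $\chi_j(x)\ge\gamma$ has volume at most $|G^c|/k+\vartheta(\gamma)$. Now use $p_\sigma\le2$.

(ii) The vector $v$ is affine in $\sigma$, with $\F$-measurable coefficients:
\[
v_j=v_j^0+a\sum_iA_{ji}\sigma_i,\qquad
A_{ji}=k\int(\phi_j-K\phi_j)(x)\,\psi_i(x)^\top dx .
\]
By construction, $E(\xi_j\mid\F)=0$ and $E(\xi_j\sigma_j^\top\mid\F)=1\{j\in G\}\mathbf I_{d+1}$. Conditional independence gives
\[
E(\xi\cdot v\mid\F)=a\sum_{j\in G}\operatorname{tr}A_{jj}=ak\Lambda .
\]

(iii) Since $\sum_j|\phi_j|\le2^d$ and $K$ is Markov, $\sum_j\|A_{ji}\|_F\le2^{d+1}$ for each $i$. Hence $\sum_{i,j}\|A_{ji}\|_F^2\le Ck$. Put $\bar v=E(v\mid\F)$ and $\sigma'=\sigma-E(\sigma\mid\F)$. Then $\xi\cdot v-ak\Lambda=\xi\cdot\bar v+a\Xi$, where
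\[
\Xi=\sum_{j\in G}\bigl(\xi_j^\top A_{jj}\sigma_j'-\operatorname{tr}A_{jj}\bigr)
+\sum_{i<j}\bigl(\xi_j^\top A_{ji}\sigma_i'+\xi_i^\top A_{ij}\sigma_j'\bigr).
\]
Given $\F$, each summand has mean zero in each block $\sigma_i$ on which it depends, and different summands depend on different sets of blocks. They are therefore orthogonal, and $E(\Xi^2\mid\F)\le Ck$. Independence also gives
\[
E\{(\xi\cdot\bar v)^2\mid\F\}\le C|\bar v|^2,\qquad E(|v-\bar v|^2\mid\F)\le Ca^2k .
\]
Finally, $|\xi_j-\sigma_j|\le C\Delta_j$ both for $j\in G$ and for $j\notin G$, so $E|\xi-\sigma|^2\le CkI$.

By Markov's inequality, with probability at least $1-C/T^2$ we have simultaneously
\[
|\Xi|\le T\sqrt k,\qquad|\xi\cdot\bar v|\le T|\bar v|,\qquad|v-\bar v|\le Ta\sqrt k,\qquad|\xi-\sigma|\le T\sqrt{kI}.
\]
These bounds imply (iii).
\end{proof}

For a secret generator we need tests that do not depend on $K$.

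\begin{lemma}[Two tests]\label{lem:tests}
Let $n\ge2$, $k\le n^2$ and $T\ge1$. For each fixed $\sigma$, the event
\[
\mathcal E_T=\bigl\{|\sigma\cdot v|\le Tk/\sqrt n,\ \ |v|^2\le Tk^{3/2}/n\bigr\}
\]
has probability at least $1-V(p_\sigma)-CT^{-1/2}$.
\end{lemma}

\begin{proof}
Write $P=P_\sigma$, and consider an i.i.d.\ sample of size $n$ from an arbitrary law $Q$.

The function $l=\sum_j\sigma_j\cdot\phi_j$ is bounded by $C$, and $Pl-Ql=\sigma\cdot v/k$. The first test rejects if the sample mean of $l$ differs from $Pl$ by more than $T/(2\sqrt n)$. By Chebyshev's inequality, it errs with probability at most $C/T^2$, both when $Q=P$ and when $|\sigma\cdot v|>Tk/\sqrt n$.

For the second test, let $\mathcal S$ be the family of half-open grid cubes that tile $[-b,1+b)^d$. Let $\Psi(x)$ be the vector with entries $\sqrt k\,\phi_j(x)$ for $j\le k$ and $\sqrt k\,1\{x\in S'\}$ for $S'\in\mathcal S$. Put $\mu=Q\Psi-P\Psi$, and let $\Sigma$ be the covariance of $\Psi$ under $Q$. Then $|\mu|^2\ge|v|^2/k$. The product $\Psi(x)\cdot\Psi(x')$ is $O(k)$, and it vanishes unless $x$ and $x'$ lie in cubes of $\mathcal S$ within distance $Cb$ of each other. Since $0\preceq\Sigma\preceq Q(\Psi\Psi^\top)$,
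\[
\|\Sigma\|_F^2\le\iint\{\Psi(x)\cdot\Psi(x')\}^2\,Q(dx)Q(dx')
\le Ck^2\sum_{S'\in\mathcal S}Q(S')^2\le Ck(1+|\mu|^2).
\]
The last step uses the indicator entries of $\Psi$, so no bound on the density of $Q$ is needed.

Let $\hat\mu_1,\hat\mu_2$ be the means of $\Psi-P\Psi$ over two disjoint blocks of $n'=\lfloor n/2\rfloor$ observations. Put $\epsilon=\sqrt k/n\le1$ and $z=\epsilon(1+|\mu|)$. The statistic $\hat\mu_1\cdot\hat\mu_2$ has mean $|\mu|^2$ and variance
\[
2\mu^\top\Sigma\mu/n'+\|\Sigma\|_F^2/n'^2\le C(|\mu|^2z+z^2).
\]
Reject if it exceeds $T\epsilon/2$. When $Q=P$, this has probability at most $C/T^2$. When $|v|^2>Tk^{3/2}/n$, we have $|\mu|^2>T\epsilon$ and so $z/|\mu|^2\le2T^{-1/2}$. The test then rejects with probability at least $1-CT^{-1/2}$.

The union of the two tests depends only on $\sigma$. It rejects a real sample with probability at most $C/T^2$. Conditioning on $\F$ shows that it rejects the release with probability at least $\PP(\mathcal E_T^c\mid\sigma)-CT^{-1/2}$. The two rejection probabilities differ by at most $V(p_\sigma)$.
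\end{proof}

\subsection{Proof of Theorem \ref{thm:move}}\label{app:move}

It suffices to prove the bounds on average over $\sigma$, since some $p_\sigma$ then satisfies them. We may also replace $T_n$ by a smaller sequence that tends to infinity.

\emph{Part (a).} Take $J=\lceil n^{1/(2s+d)}\rceil$ and $a=c_0b^s/T_n$. Then
\[
I\le T_n^{-2},\qquad k^{-1/2}\asymp n^{-1/2}b^{-s},\qquad h_t^2\asymp n^{-1/2}b^{2-s-t}\asymp b^{2+d/2-t}.
\]
Since $t<d/2$, we have $h_t=o(b)$ and may assume $T_nh_t\le b$. Lemma~\ref{lem:trace}(iii), \eqref{eq:l1} and $t$-alignment give
\[
\Lambda=O_p\bigl(b^{-t}n^{-1/2}/a+k^{-1/2}\bigr)=O_p(T_nh_t^2/b^2).
\]
Apply Lemma~\ref{lem:trace}(i) with $h=T_nh_t$. Its first and third terms tend to zero in probability, and the conditional probability is bounded by one. Hence $\limsup_n\PP(|\tilde X_1-X_1|>T_nh_t)\le2\vartheta(\gamma)$. Let $\gamma\to0$.

\emph{Part (b).} Take $J=\lceil n^{2/(4s+d)}\rceil$ and $a=c_0b^s$. Then
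\[
\sqrt{kI}=a\sqrt n\asymp k^{1/4},\qquad I\to0,\qquad h_*^2\asymp b^2k^{-1/4},
\]
and $k\le n^2$ for large $n$. We may assume $T_nh_*\le b$. Fix $T\ge1$. On the intersection of $\mathcal E_T$ with the event of Lemma~\ref{lem:trace}(iii),
\[
ak\Lambda\le|\sigma\cdot v|+T(1+\sqrt{kI})|v|+2T^2a\sqrt k
\le CT^2\bigl(k/\sqrt n+a\sqrt k\bigr).
\]
Thus $\Lambda\le CT^2k^{-1/4}$, outside an event of probability at most $\sup_pV(p)+CT^{-1/2}$. Lemma~\ref{lem:trace}(i) with $h=T_nh_*$ gives
\[
\PP(|\tilde X_1-X_1|>T_nh_*)\le\sup_pV(p)+CT^{-1/2}+CI+2\vartheta(\gamma)+\frac{CT^2}{\gamma T_n^2}.
\]
Let $n\to\infty$, and then $T\to\infty$ and $\gamma\to0$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

From \eqref{eq:levels},
\begin{equation}\label{eq:spacing}
nh_t^d=n^{\frac{8s-d(d-2t)}{4(2s+d)}},\qquad nh_*^d=n^{\frac{16s-d(d+4)}{4(4s+d)}} .
\end{equation}
Write $h_\circ$ for $h_t$ or $h_*$, according to the criterion.

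\emph{Sufficiency.} Above the threshold, choose $n^{-1/d}\ll h\ll h_\circ$. For (a), apply Proposition~\ref{prop:flow}. For (b), apply Proposition~\ref{prop:accept}(a), noting that $d(d+4)/16>d/4$.

\emph{Necessity.} At or below the threshold, $nh_\circ^d\le1$. In case (a) we also have $t<d/2$, since $0<s\le d(d-2t)/8$. Suppose that the fidelity criterion holds and that $\eta_n=\sup_p\Adv(p)\to0$. Choose $T_n\to\infty$ with $T_n^d\eta_n^2\to0$ and $T_n^d/n\to0$. Theorem~\ref{thm:move} and Lemma~\ref{lem:attack}(ii), applied with $h=T_nh_\circ$, give $\eta_n\ge cT_n^{-d/2}$ for large $n$. This is a contradiction.

\emph{Part (c).} Strictly below the threshold, \eqref{eq:spacing} allows us to choose $T_n\to\infty$ such that $h=T_nh_\circ$ satisfies $nh^d\to0$. By Theorem~\ref{thm:move}, $|\tilde X_1-X_1|\le h$ with probability tending to one under some $p_n$. By Lemma~\ref{lem:attack}(i), with probability tending to one no other released point is within $h$ of $X_1$, and none is within $h$ of $X_0$. \qed

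\subsection{Proof of Theorem \ref{thm:minimax}}

For the upper bound, apply Proposition~\ref{prop:flow} with $h=C_2(n\eta^2)^{-1/d}$, where $C_2$ is large enough that the advantage is at most $\eta$. Since $h\le C_2m^{-1/(2s+d)}$, we have $h^2\le1/2$ for $m\ge m_0$.

For the lower bound, take $J=\lceil m^{1/(2s+d)}\rceil$ and $h=c_2(n\eta^2)^{-1/d}$. For small $c_2$, we have $h\le b$ and $C_1h^d\le1/4$. We claim that, if $c_2$ is small enough, every rule with advantage at most $\eta$ satisfies
\begin{equation}\label{eq:mustmove}
\PP(|\tilde X_1-X_1|>h)>1/4\qquad\text{for all }p\in\cP .
\end{equation}
Suppose not. If $C_1nh^d<1/4$, Lemma~\ref{lem:attack}(i) gives $\Adv(p)>1/2\ge\eta$. Otherwise Lemma~\ref{lem:attack}(ii) gives $\Adv(p)\ge c(nh^d)^{-1/2}=c\,c_2^{-d/2}\eta$, which exceeds $\eta$ for small $c_2$. This proves \eqref{eq:mustmove}.

Now take $a=c_3b^s$, so that $I\le c_3^2$. Choose the constants $c_3\le c_0$ and $\gamma$ so small that $2E|G^c|/k+2\vartheta(\gamma)\le1/8$. Taking expectations in Lemma~\ref{lem:trace}(i) and using \eqref{eq:mustmove} gives $E\Lambda\ge ch^2/b^2$. By Lemma~\ref{lem:trace}(ii) and \eqref{eq:l1},
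\[
ak\,E\Lambda=E(\xi\cdot v)\le2E\|v\|_1\le Ckb^{-t}\sup_{p\in\cP}ED_t .
\]
Hence $\sup_pED_t\ge ch^2b^{s+t-2}$, which is the stated order. \qed

\begin{thebibliography}{99}

\bibitem[Awan and Cai(2025)]{awan2025}
J.~Awan and Z.~Cai. One step to efficient synthetic data. \emph{Statistica Sinica}, 2025. arXiv:2006.02397.

\bibitem[Axelrod et~al.(2020)]{axelrod2020}
B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

\bibitem[Bi and Shen(2023)]{bi2023}
X.~Bi and X.~Shen. Distribution-invariant differential privacy. \emph{Journal of Econometrics}, 2023. arXiv:2111.05791.

\bibitem[Boedihardjo et~al.(2024)]{boedihardjo2024}
M.~Boedihardjo, T.~Strohmer, and R.~Vershynin. Private measures, random walks, and synthetic data. \emph{Probability Theory and Related Fields}, 2024. arXiv:2204.09167.

\bibitem[Cheu and Nayak(2024)]{cheu2024}
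A.~Cheu and D.~Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

\bibitem[Ding et~al.(2026)]{ding2026}
R.~Ding, Y.~He, and Y.~Zhu. Minimax optimal differentially private synthetic data for smooth queries. In \emph{COLT}, 2026. arXiv:2602.01607.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Gouweleeuw et~al.(1998)]{gouweleeuw1998}
J.~Gouweleeuw, P.~Kooiman, L.~Willenborg, and P.-P.~de~Wolf. Post randomisation for statistical disclosure control: Theory and implementation. \emph{Journal of Official Statistics}, 14, 1998.

\bibitem[Hastings(1970)]{hastings1970}
W.~K.~Hastings. Monte Carlo sampling methods using Markov chains and their applications. \emph{Biometrika}, 57, 1970.

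\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~I.~Ingster and I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Korovkin(1960)]{korovkin1960}
P.~P.~Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

\bibitem[Liang(2021)]{liang2021}
T.~Liang. How well generative adversarial networks learn distributions. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Min and Shen(2026)]{min2026}
R.~Min and X.~Shen. Privacy and release size in synthetic data: Optimal disclosure power. arXiv:2612.18601, 2026.

\bibitem[Nayak and Adeshiyan(2014)]{nayak2014}
T.~K.~Nayak and S.~A.~Adeshiyan. On invariant post randomization for statistical disclosure control. U.S. Census Bureau Research Report, Disclosure Avoidance 2014-01, 2014.

\bibitem[Rosenblatt(1952)]{rosenblatt1952}
M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23, 1952.

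\bibitem[Shen and Tian(2025)]{shen2025}
R.~Shen and L.~Tian. Latent noise injection for private and statistically aligned synthetic data generation. arXiv:2506.16636, 2025.

\bibitem[Shen et~al.(2022)]{shen2022}
X.~Shen, X.~Bi, and R.~Shen. Data flush. \emph{Harvard Data Science Review}, 4, 2022.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang and Marzouk(2022)]{wang2022}
S.~Wang and Y.~Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.

\bibitem[Yeom et~al.(2018)]{yeom2018}
S.~Yeom, I.~Giacomelli, M.~Fredrikson, and S.~Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. In \emph{IEEE CSF}, 2018.

\bibitem[Zare Moayedi et~al.(2026)]{moayedi2026}
R.~Zare Moayedi, M.~H.~Yassaee, and J.~B.~Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

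\end{thebibliography}
\end{document}
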